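# Sharp step sizes for the intermixed iteration for the general split variational inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saechou and Kangtunyakarn proved strong convergence of an intermixed iteration for solvable general split variational inequalities with inverse strongly monotone operators. Their three normalized step sizes satisfy $p<2$, $q<2$ and $\ell<1$. We prove strong convergence of the same iteration on the unbounded region $p\ell+q<4$. We assume that the relaxation parameters tend to a number in $(0,1]$ below an explicit bound $\theta(p,q,\ell)$, that the viscosity weights vanish and are not summable, and that the Lipschitz constants of the two coupling maps have product less than one. If $p\ell+q>4$, no choice of relaxations and weights works for all problems. If $q\ge2$, the bound $\theta$ is also sharp for relaxations in $(0,1]$. The equality cases, and the best relaxation bound for $q<2$, are not determined.

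*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Split variational inequality, intermixed iteration, step size, relaxation, Lyapunov function.

## 1. Introduction

In what follows $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A,B:H_1\to H_2$ are bounded linear operators. For a set $X$ and a mapping $U$ we write
$$VI(X,U)=\{x\in X:\langle Ux,y-x\rangle\ge0\text{ for all }y\in X\}.$$
Given $A_C:H_1\to H_1$ and $A_Q:H_2\to H_2$, the *general split variational inequality problem* of Saechou and Kangtunyakarn [13] asks for a point of
$$\Phi=\{x\in VI(C,A_C): Ax,\,Bx\in VI(Q,A_Q)\}.$$
The case $A=B$ is the split variational inequality problem of Censor, Gibali and Reich [6]. If in addition $A_C=A_Q=0$, it is the split feasibility problem.

**Definition 1.1.** A mapping $U$ of a Hilbert space into itself is

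(i) *$\sigma$-inverse strongly monotone*, where $\sigma>0$, if $\langle Ux-Uy,x-y\rangle\ge\sigma\|Ux-Uy\|^2$ for all $x,y$;

(ii) *conically $\sigma$-averaged*, where $\sigma>0$, if $U=(1-\sigma)I+\sigma S$ with $S$ nonexpansive.

We always assume that $A_C$ and $A_Q$ are $\alpha_C$- and $\alpha_Q$-inverse strongly monotone. They are defined on the whole spaces because the iteration below evaluates them outside $C$ and $Q$. Operators given only on $C$ and $Q$ extend with the same constants, by the Kirszbraun–Valentine theorem applied to $I-2\alpha_CA_C$ and $I-2\alpha_QA_Q$.

Fix step sizes $\lambda_C,\lambda_Q,a>0$ and a positive number $L\ge\frac12\|A^*A+B^*B\|$. Put
$$M=\frac{A^*(I-P_Q(I-\lambda_QA_Q))A+B^*(I-P_Q(I-\lambda_QA_Q))B}{2},$$
$$T=P_C(I-\lambda_CA_C)(I-aM),\qquad p=\frac{\lambda_C}{\alpha_C},\qquad q=\frac{\lambda_Q}{\alpha_Q},\qquad \ell=aL .$$
The following scheme from [13] builds on the intermixed algorithm of Yao, Kang and Li [15].

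**Algorithm 1.** Let $f,g:H_1\to H_1$ be Lipschitz with constants $a_f,a_g>0$, and let $\{\alpha_n\}\subset(0,1]$ and $\{\beta_n\}\subset[0,1)$. Starting from $x_1,y_1\in C$, set
$$\begin{cases}x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(\beta_nf(y_n)+(1-\beta_n)Tx_n\big),\\ y_{n+1}=(1-\alpha_n)y_n+\alpha_nP_C\big(\beta_ng(x_n)+(1-\beta_n)Ty_n\big).\end{cases}\tag{1.1}$$

**Theorem 1.1** ([13, Theorem 3.2]). *Let $\Phi\ne\emptyset$, $L=\max\{\|A\|^2,\|B\|^2\}$, $p<2$, $q<2$, $\ell<1$ and $a_f,a_g<\frac12$. Suppose that $\alpha_n,\beta_n\in(0,1)$, $\inf\alpha_n>0$, $\beta_n\to0$, $\sum\beta_n=\infty$, and that both sequences have bounded variation. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to points satisfying $x^*=P_\Phi f(y^*)$ and $y^*=P_\Phi g(x^*)$.*

We ask how large the three step sizes can be. The widest range that we know how to obtain from earlier work comes from the composition rule for conically averaged mappings of Bartz, Dao and Phan [2, Proposition 2.5] and Giselsson and Moursi [8]. Related rules, with applications to split problems and to regularity, are in [4, 5]. For $p,q<4$, the mappings $P_C(I-\lambda_CA_C)$ and $I-aM$ are conically averaged with constants $2/(4-p)$ and $2\ell/(4-q)$. Unless both constants equal $1$, the rule requires their product to be less than $1$, that is,
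$$p<4,\qquad q<4,\qquad 4\ell<(4-p)(4-q).\tag{1.2}$$
This region is bounded. For a single forward–backward step with a *gradient*, Salzo [14] allows any step size under sufficient relaxation; see Abbas and Attouch [1] for the continuous dynamics. Adaptive extragradient methods such as [11] treat wider classes of operators, but they are different algorithms and do not decide when (1.1) converges.

We prove that (1.1) converges on the region
$$p\ell+q<4,\tag{1.3}$$
under the assumptions on $f$, $g$ and $\{\beta_n\}$ in Theorem 3.1, if $\alpha_n\to\alpha\in(0,1]$ and $\alpha<\theta$. Here
$$\theta=\frac{4-p\mu}{2(p+\mu-p\mu)},\qquad \mu=\ell\hat q,\qquad \hat q=\begin{cases}4/(4-q),&q\le2,\\ q,&q\ge2.\end{cases}\tag{1.4}$$
Region (1.3) contains (1.2), because $p(4-p)\le4$, and it allows either $\lambda_C$ or $a$ to be arbitrarily large. Theorem 3.2 shows that, apart from the equality cases, (1.3) cannot be enlarged, and neither can the range of $\alpha$ when $q\ge2$. For $q\ge 2$ the threshold $\theta$ is already forced by unconstrained linear problems. Thus, inside (1.3), the two projections impose no further restriction on the relaxation.

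The proof uses a Lyapunov function in place of the distance to a solution. Several of its ideas are classical. The auxiliary functions are related to Fukushima's regularized gap function [7], and gap functions serve as Lyapunov functions in [12]. The use of a convex potential along a trajectory, and the continuation argument for stability, come from control theory [16, 10]; see [9] for their use in optimization. The estimates specific to our problem are Lemmas 2.3 and 2.5. The weaker assumptions on $f$, $g$ and the variation of the parameters are by-products of standard arguments.

## 2. Preliminaries

The facts in this paragraph can be found in [3]. Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$, with normal cone
$$N_X(s)=\{k:\langle k,o-s\rangle\le0\text{ for all }o\in X\},\qquad s\in X.$$
Then $N_X$ is monotone, and $s=P_X\xi$ if and only if $s\in X$ and $\xi-s\in N_X(s)$. Hence $VI(X,U)=\operatorname{Fix}P_X(I-\lambda U)$ for every $\lambda>0$. The function $\phi_X=\frac12\operatorname{dist}(\cdot,X)^2$ is convex, and $\nabla\phi_X=I-P_X$ is nonexpansive. Its Bregman distance
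$$\mathcal B_X(\xi',\xi)=\phi_X(\xi')-\phi_X(\xi)-\langle\nabla\phi_X(\xi),\xi'-\xi\rangle$$
therefore satisfies
$$0\le\mathcal B_X(\xi',\xi)\le\min\Big\{\tfrac12\|\xi'-\xi\|^2,\ \langle\nabla\phi_X(\xi')-\nabla\phi_X(\xi),\xi'-\xi\rangle\Big\},\tag{2.1}$$
$$\mathcal B_X(\xi',\zeta)-\mathcal B_X(\xi,\zeta)=\langle\nabla\phi_X(\xi)-\nabla\phi_X(\zeta),\xi'-\xi\rangle+\mathcal B_X(\xi',\xi).\tag{2.2}$$

**Lemma 2.1** (Minty's lemma). *If $U:H\to H$ is monotone and continuous, then $x\in VI(X,U)$ if and only if $x\in X$ and $\langle Uo,o-x\rangle\ge0$ for all $o\in X$. In particular, $VI(X,U)$ is closed and convex.*

**Lemma 2.2** (Opial's lemma, see [3]). *Let $S\subset H$ be nonempty. If $\|x_n-z\|$ converges for each $z\in S$, and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

The next lemma will be applied to both projections. Its parameter $\tau$ may be negative.

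**Lemma 2.3.** *Let $b>0$. For $s\in X$, $k\in N_X(s)$ and $j\in H$, define*
$$\Gamma_{X,b}(s,k,j)=\min_{o\in X}\Big\{\frac b2\|o-s+j\|^2+\langle k,s-o\rangle\Big\}.$$
*Let $\Gamma,\Gamma'$ be its values at two such triples $(s,k,j)$ and $(s',k',j')$. Write $\Delta s=s'-s$, and similarly for $k$ and $j$.*

(i) *We have $0\le\Gamma\le\frac b2\|j\|^2$ and, with $K$ depending only on $b$,*
$$|\Gamma'-\Gamma|\le K(\|j\|+\|j'\|)(\|\Delta s\|+\|\Delta k\|+\|\Delta j\|).$$

(ii) *For every $\tau<1$,*
$$\tau(\Gamma'-\Gamma)\le\tau\langle\Delta k,j\rangle+\frac{\max\{\tau,0\}}{1-\tau}\langle\Delta k,\Delta s\rangle+\frac1{2b}\|\Delta k\|^2+\frac b2\|\tau j+\Delta j-\Delta s\|^2 .$$

*Proof.* (i) Both terms in the minimum are nonnegative, and $o=s$ gives the upper bound. Put $\xi=s+k/b$, so that $\nabla\phi_X(\xi)=k/b$. Completing the square gives
$$\Gamma=b\,\mathcal B_X(\xi-j,\xi)=b\int_0^1\langle\nabla\phi_X(\xi)-\nabla\phi_X(\xi-\omega j),j\rangle\,d\omega .$$
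The first vector in the inner product has norm at most $\|j\|$. It changes by at most $2\|\Delta\xi\|+\|\Delta j\|$ between the two triples. This proves the second estimate.

(ii) We choose $o,o'\in X$ with $o'=o+\tau(s-o)$. If $\tau\ge0$, let $o$ be the minimizer for $\Gamma$. If $\tau<0$, let $o'$ be the minimizer for $\Gamma'$ and put $o=(o'-\tau s)/(1-\tau)$. In each case the other point lies in $X$ by convexity. Set
$$\sigma=o-s+j,\quad \sigma'=o'-s'+j',\quad \pi=\langle k,s-o\rangle,\quad \pi'=\langle k',s'-o'\rangle .$$
For either sign of $\tau$, our choice gives
$$\tau(\Gamma'-\Gamma)\le\tau(\pi'-\pi)+\frac{b\tau}2\big(\|\sigma'\|^2-\|\sigma\|^2\big).\tag{2.3}$$

We have $0\le\pi'=\langle k',\Delta s\rangle+(1-\tau)\langle k',s-o\rangle$ and $\tau\le\tau/(1-\tau)$. Hence
$$\tau(\pi'-\pi)\le\frac{\tau}{1-\tau}\langle k',\Delta s\rangle+\tau\langle\Delta k,j-\sigma\rangle .$$
In this inequality,
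$$0\le\langle k',\Delta s\rangle\le\langle\Delta k,\Delta s\rangle,\qquad -\tau\langle\Delta k,\sigma\rangle\le\frac1{2b}\|\Delta k\|^2+\frac b2\tau^2\|\sigma\|^2.$$
Finally, $\tau j+\Delta j-\Delta s=\sigma'-(1-\tau)\sigma$, so
$$\|\tau j+\Delta j-\Delta s\|^2=\tau\big(\|\sigma'\|^2-\|\sigma\|^2\big)+\tau^2\|\sigma\|^2+(1-\tau)\|\sigma'-\sigma\|^2 .$$
Substituting these relations into (2.3) proves (ii). ∎

We now decompose $T$. Equip $\mathbf H=H_2\times H_2$ with $1/(2L)$ times the usual inner product, and put
$$\mathbf Q=Q\times Q,\qquad Gx=(Ax,Bx),\qquad E(v_1,v_2)=(\lambda_QA_Qv_1,\lambda_QA_Qv_2).$$
Then
$$\|G\|\le1,\qquad E\text{ is }\tfrac1q\text{-inverse strongly monotone},\qquad aM=\ell G^*\big(I-P_{\mathbf Q}(I-E)\big)G.\tag{2.4}$$
Define the following Lipschitz functions of $x\in H_1$:
$$\begin{aligned}&v=Gx,&&e=Ev,&&s=P_{\mathbf Q}(v-e),&&r=v-s,&&k=r-e,\\ &m=\ell G^*r,&&w=\lambda_CA_C(x-m),&&u=m+w,\\ &t=P_C(x-u),&&d=t-x,&&\nu=-u-d.\end{aligned}$$
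Thus $t=Tx$, $k\in N_{\mathbf Q}(s)$ and $\nu\in N_C(t)$.

For a pair $(x,x')$ and any function $\psi$ on $H_1$, write $\Delta\psi=\psi(x')-\psi(x)$. In particular, $\langle\Delta k,\Delta s\rangle\ge0$ and $\langle\Delta\nu,\Delta t\rangle\ge0$. The letter $K$ denotes positive constants that do not depend on the variable points and may change from line to line.

**Lemma 2.4.** *Assume (1.3).*

(i) *For all pairs $(x,x')$,*
$$\|\Delta r\|^2+\|\Delta e\|^2+\|\Delta k\|^2+\|\Delta u\|^2+\langle\Delta k,\Delta s\rangle\le K\langle\Delta u,\Delta x\rangle .$$

(ii) *If $\Phi\neq\emptyset$, then $\Phi=\operatorname{Fix}T$, and this set is closed and convex. Moreover, $\xi_i\rightharpoonup\xi$ and $d(\xi_i)\to0$ imply $\xi\in\Phi$.*

*Proof.* (i) Since $r=e+k$ and $v=s+r$,
$$\begin{aligned}\langle\Delta r,\Delta v\rangle&\ge\tfrac1q\|\Delta e\|^2+\langle\Delta k,\Delta s\rangle+\langle\Delta r-\Delta e,\Delta r\rangle\\&=\langle\Delta k,\Delta s\rangle+\tfrac1q\big\|\Delta e-\tfrac q2\Delta r\big\|^2+\big(1-\tfrac q4\big)\|\Delta r\|^2 .\end{aligned}\tag{2.5}$$
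Also $\|\Delta m\|\le\ell\|\Delta r\|$, so
$$\langle\Delta w,\Delta x\rangle\ge\tfrac1p\|\Delta w\|^2+\langle\Delta w,\Delta m\rangle\ge\tfrac1p\big\|\Delta w+\tfrac p2\Delta m\big\|^2-\tfrac{p\ell^2}4\|\Delta r\|^2 .$$
Add $\ell$ times (2.5) to this inequality. The left side becomes $\langle\Delta u,\Delta x\rangle$, and the coefficient of $\|\Delta r\|^2$ on the right becomes $\frac\ell4(4-q-p\ell)>0$. The triangle inequality now gives (i).

(ii) A point $x$ belongs to $\Phi$ if and only if $r(x)=0$ and $Tx=x$. Let $z\in\Phi$ and $Tx=x$. For the pair $(z,x)$ we have $\langle\Delta u,\Delta x\rangle=-\langle\Delta\nu,\Delta t\rangle\le0$, so (i) gives $r(x)=0$. Hence $\Phi=\operatorname{Fix}T=VI(C,u)$, which is closed and convex by Lemma 2.1.

Suppose that $\xi_i\rightharpoonup\xi$ and $d(\xi_i)\to0$. Then $t(\xi_i)\rightharpoonup\xi$, so $\xi\in C$. For $o\in C$,
$$\langle u(o),o-\xi_i\rangle\ge\langle u(\xi_i),o-\xi_i\rangle\ge\langle d(\xi_i),u(\xi_i)+t(\xi_i)-o\rangle\to0 .$$
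Lemma 2.1 gives $\xi\in\Phi$. ∎

For $\alpha>0$ and a pair $(x,x')$, put
$$\mathcal N(x,x')=\langle\Delta u,\Delta x\rangle+\|\Delta d\|^2,\qquad \mathcal F(x,x')=\langle\Delta u,\Delta x+\alpha\Delta d\rangle+\frac\alpha2\|\Delta d\|^2 .$$
Under (1.3), $K\mathcal N$ bounds $\|\Delta\nu\|^2$ and every term on the left of Lemma 2.4(i). From now on $b=\frac q2-1$. For $\zeta\in\mathbf H$, set
$$\mathcal S(x,x';\zeta)=2\langle\Delta k,\Delta s\rangle+2b\langle\Delta k,\Delta v\rangle+\|\Delta k\|^2+b^2\|\Delta r+\zeta\|^2 .$$

**Lemma 2.5.** *Assume (1.3). Then $\theta$ is well defined and positive. Let $\alpha\in(0,1]$ with $\alpha<\theta$. There are $\gamma>0$, $\kappa\ge0$ and $\tau\ne0$ such that, with $j=(\alpha/\tau)Gd$,*
$$\mathcal F(x,x')\ge\gamma\,\mathcal N(x,x')+\kappa\,\mathcal S(x,x';\Delta j)\qquad\text{for all }x,x'.\tag{2.6}$$
*Here $\kappa=0$ if $q\le2$, and $\tau<2/q$ if $q>2$.*

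*Proof.* By (1.3), $p\mu<\hat q(4-q)\le4$. Put
$$\delta=\frac1{\hat q}-\frac{p\ell}4=\frac{4-p\mu}{4\hat q}>0,\qquad c_0=\frac{2-p}{4\delta}.$$
A calculation gives
$$0<\frac p4+\ell\delta c_0^2=\frac{p+\mu-p\mu}{4-p\mu}=\frac1{2\theta},\tag{2.7}$$
which proves the first assertion.

We next find $\theta'>\alpha$, $\kappa_0\ge0$ and $c\neq0$ such that, for all $h\in H_1$,
$$\langle\Delta u,\Delta x+h\rangle+\frac1{2\theta'}\|h\|^2\ge\kappa_0\,\mathcal S(x,x';cGh).\tag{2.8}$$
We have
$$\langle\Delta w,\Delta x+h\rangle\ge\tfrac1p\|\Delta w\|^2+\langle\Delta w,\Delta m+h\rangle\ge-\tfrac p4\|\Delta m+h\|^2.$$
Therefore
$$\langle\Delta u,\Delta x+h\rangle+\frac p4\|h\|^2\ge\ell\Big[\langle\Delta r,\Delta v\rangle-\frac{p\ell}4\|\Delta r\|^2+2\delta c_0\langle\Delta r,Gh\rangle\Big].$$
By (2.5) and (1.3), the sum of the first two terms in the bracket is nonnegative. Suppose that $c_0=\omega c$ with $\omega\in[0,1]$. Replace this sum by $\omega$ times itself, complete the square, and use $\|G\|\le1$. We obtain
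$$\langle\Delta u,\Delta x+h\rangle+\Big(\frac p4+\ell\delta c_0c\Big)\|h\|^2\ge\ell\omega\Big[\langle\Delta r,\Delta v\rangle-\frac{\|\Delta r\|^2}{\hat q}+\delta\|\Delta r+cGh\|^2\Big].\tag{2.9}$$

If $q\le2$, use (2.9) with $\omega=1$. Its right side is nonnegative by (2.5). So (2.8) holds with $\theta'=\theta$, $\kappa_0=0$ and any $c\ne0$.

Let $q>2$. Then $q\delta>1-q(4-q)/4=b^2$. The inequality $q\langle\Delta e,\Delta v\rangle\ge\|\Delta r-\Delta k\|^2$ can be rewritten as
$$q\langle\Delta r,\Delta v\rangle-\|\Delta r\|^2\ge2\langle\Delta k,\Delta s\rangle+2b\langle\Delta k,\Delta v\rangle+\|\Delta k\|^2 .$$
Hence the right side of (2.9) is at least $\kappa_0\mathcal S(x,x';cGh)$, with $\kappa_0=\ell\omega/q$. Define $\theta'$ by $\frac1{2\theta'}=\frac p4+\ell\delta c_0c$, and choose $\omega$ and $c$ as follows.

- If $c_0<0$ or $c_0\ge q/2$, take $\omega=1$ and $c=c_0$. Then $\theta'=\theta$ by (2.7).
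- If $c_0=0$, take $\omega=0$ and $c=q/2$. Again $\theta'=\theta$.
- If $0<c_0<q/2$, take $c=q/2$ and $\omega=c_0/c$. In this case $p<2$ and $\mu<2$. Thus $\frac1{2\theta'}=\frac p4+\frac{\mu(2-p)}8<\frac12$, and $\theta'>1\ge\alpha$.

This proves (2.8), with $c<0$ or $c\ge q/2$ when $q>2$.

Finally, fix $\eta\in(\alpha,\theta')$. Apply (2.8) with $h=\eta\Delta d$ and multiply by $\alpha/\eta$. This gives
$$\mathcal F(x,x')\ge\Big(1-\frac\alpha\eta\Big)\langle\Delta u,\Delta x\rangle+\frac\alpha2\Big(1-\frac\eta{\theta'}\Big)\|\Delta d\|^2+\frac{\alpha\kappa_0}\eta\,\mathcal S(x,x';c\eta G\Delta d).$$
So (2.6) holds with $\kappa=\alpha\kappa_0/\eta$ and $\tau=\alpha/(c\eta)$. ∎

## 3. Main results

We first prove convergence and then state the sense in which the bounds are sharp.

**Theorem 3.1.** *Let $A_C$ and $A_Q$ be $\alpha_C$- and $\alpha_Q$-inverse strongly monotone, let $\Phi\ne\emptyset$, and let $a_fa_g<1$. Let $\{x_n\}$ and $\{y_n\}$ be given by (1.1), and assume that*

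(i) $p\ell+q<4$;

(ii) *$\alpha_n\to\alpha\in(0,1]$ and $\alpha<\theta$, with $\theta$ as in (1.4);*

(iii) *$\beta_n\to0$ and $\sum_{n=1}^\infty\beta_n=\infty$.*

*Then $x_n\to x^*$ and $y_n\to y^*$ strongly, where $(x^*,y^*)$ is the unique pair with $x^*=P_\Phi f(y^*)$ and $y^*=P_\Phi g(x^*)$.*

*Proof.* By Lemma 2.4, $P_\Phi$ is well defined. The pair $(x^*,y^*)$ exists and is unique because $P_\Phi fP_\Phi g$ is a contraction.

In Steps 1–4 we fix $z\in\Phi$ and construct a Lyapunov function. Take $\gamma,\kappa,\tau,j$ from Lemma 2.5. For $x\in H_1$ put $x^+=x+\alpha d(x)$. From now on $\Delta$ refers to the pair $(x,x^+)$, so that
$$\Delta x=\alpha d,\qquad\Delta v=\tau j.$$
Write $\tilde\psi=\psi(x)-\psi(z)$, and in particular $\tilde x=x-z$. The functions $r$, $d$ and $j$ vanish at $z$, and $d=-\tilde u-\tilde\nu$. Put
$$D(x)=\mathcal N(z,x)+\langle\tilde\nu,\tilde t\rangle,\qquad \rho(x)=\|d\|+\|\tilde\nu\|+\|\tilde k\|.$$
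Lemma 2.4 and Lipschitz continuity give
$$\|d\|^2\le D(x)\le K\|\tilde x\|^2,\qquad \rho(x)^2\le K\mathcal N(z,x)\le KD(x).\tag{3.1}$$

**Step 1.** *We bound $\mathcal N(x,x^+)$ by the decrease of a function $\Psi$.*

If $q\le2$, put $\Gamma_Q=0$. If $q>2$, put $\Gamma_Q(x)=\Gamma_{\mathbf Q,b}(s,k,j)$. In the second case $\tau<2/q<1$, so $b\tau<1-\tau$. Also $\tau j+\Delta j-\Delta s=\Delta r+\Delta j$. Multiplying Lemma 2.3(ii) by $2\kappa b$ gives
$$2\kappa b\tau\,\Delta\Gamma_Q\le\kappa\,\mathcal S(x,x^+;\Delta j).\tag{3.2}$$
This also holds for $q\le2$, where $\kappa=0$.

Choose $b'>0$ so large that $\frac1{2b'}\|\Delta\nu\|^2\le\frac\gamma2\mathcal N(x,x^+)$ for all $x$. Put $\Gamma_C(x)=\Gamma_{C,b'}(t,\nu,d)$. We have $\alpha d+\Delta d-\Delta t=0$. For $\alpha<1$, Lemma 2.3(ii) with $\alpha$ in place of $\tau$ therefore gives
$$\alpha(1-\alpha)\Delta\Gamma_C\le\langle\Delta\nu,(1-\alpha)\Delta x+\alpha\Delta t\rangle+\frac\gamma2\mathcal N(x,x^+).\tag{3.3}$$
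For $\alpha=1$, (3.3) follows from monotonicity of $N_C$.

Substituting $\Delta u=-\Delta\nu-\Delta d$ in the definition of $\mathcal F$ gives
$$\mathcal F(x,x^+)=-\langle\Delta\nu,(1-\alpha)\Delta x+\alpha\Delta t\rangle-\frac\alpha2\Delta(\|d\|^2).$$
Together with (2.6), (3.2) and (3.3), this yields
$$\Delta\Psi\le-\frac\gamma2\mathcal N(x,x^+),\qquad\text{where }\ \Psi=\frac\alpha2\|d\|^2+\alpha(1-\alpha)\Gamma_C+2\kappa b\tau\,\Gamma_Q.\tag{3.4}$$

**Step 2.** *We construct a function $V$ that decreases by a multiple of $D$.*

Since $\tilde x+\alpha d=\tilde t-(1-\alpha)d$,
$$\begin{aligned}\tfrac12\Delta(\|\tilde x\|^2)&=\alpha\langle d,\tilde x+\alpha d\rangle-\tfrac{\alpha^2}2\|d\|^2\\&=-\alpha\mathcal F(z,x)-\alpha\langle\tilde\nu,\tilde t\rangle+(1-\alpha)\langle\tilde\nu,\Delta x\rangle.\end{aligned}\tag{3.5}$$
Since $\tilde v=\tilde s+r$,
$$\mathcal S(z,x;j)=q\langle\tilde k,\tilde s\rangle+\|\tilde k+b(r+j)\|^2-2b\langle\tilde k,j\rangle\ge-\frac{2b}\tau\langle\tilde k,\Delta v\rangle .$$
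Thus (2.6), applied to the pair $(z,x)$, gives
$$-\mathcal F(z,x)\le-\gamma\,\mathcal N(z,x)+\frac{2\kappa b}\tau\langle\tilde k,\Delta v\rangle.\tag{3.6}$$

Define
$$\Lambda_C(x)=\mathcal B_C\big(x-u(x),\,z-u(z)\big),\qquad \Lambda_Q(x)=\mathcal B_{\mathbf Q}\big(v(x)-e(x),\,v(z)-e(z)\big).$$
The gradient of $\phi_C$ at $x-u=t+\nu$ is $\nu$. The gradient of $\phi_{\mathbf Q}$ at $v-e=s+k$ is $k$. By (2.1) and (2.2),
$$\langle\tilde\nu,\Delta x\rangle\le\Delta\Lambda_C+\langle\tilde\nu,\Delta u\rangle,\tag{3.7}$$
$$|\langle\tilde k,\Delta v\rangle-\Delta\Lambda_Q|\le\|\tilde k\|\,\|\Delta e\|+\langle\Delta k,\Delta s\rangle+\|\Delta k\|^2.\tag{3.8}$$
By Lemma 2.4, both $|\langle\tilde\nu,\Delta u\rangle|$ and the right side of (3.8) are at most
$$K\sqrt{\mathcal N(z,x)\,\mathcal N(x,x^+)}+K\mathcal N(x,x^+).$$
Insert (3.6)–(3.8) into (3.5) and apply Young's inequality. For some $K_1>0$,
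$$\Delta\Big(\tfrac12\|\tilde x\|^2-(1-\alpha)\Lambda_C-\frac{2\alpha\kappa b}\tau\Lambda_Q\Big)\le-\frac{\alpha\gamma}2\mathcal N(z,x)-\alpha\langle\tilde\nu,\tilde t\rangle+K_1\mathcal N(x,x^+).$$
By (3.4), the function
$$V=\tfrac12\|\tilde x\|^2-(1-\alpha)\Lambda_C-\frac{2\alpha\kappa b}\tau\Lambda_Q+\frac{2K_1}\gamma\Psi$$
satisfies, for some $\gamma_1>0$,
$$V(x^+)\le V(x)-\gamma_1D(x)\qquad(x\in H_1).\tag{3.9}$$

**Step 3.** *We allow perturbations of the step and of $\alpha$.*

Each function $Y\in\{\|d\|^2,\Gamma_C,\Gamma_Q,\Lambda_C,\Lambda_Q\}$ satisfies
$$0\le Y(x)\le KD(x),\qquad |Y(x+h)-Y(x)|\le K\|h\|\big(\rho(x)+\|h\|\big).$$
For the first three, this follows from Lipschitz continuity and Lemma 2.3(i). For the last two, (2.1) gives
$$\Lambda_C\le\langle\tilde\nu,\tilde t\rangle+\|\tilde\nu\|^2,\qquad \Lambda_Q\le\langle\tilde k,\tilde s\rangle+\|\tilde k\|^2,$$
and the second estimate follows from (2.2) and (2.1). In particular,
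$$\big|V(x)-\tfrac12\|\tilde x\|^2\big|\le KD(x).\tag{3.10}$$

Since $\rho$ is Lipschitz and $\|x^+-x\|\le\rho(x)$, we have $\rho(x^+)\le K\rho(x)$. Hence (3.9), (3.1) and Young's inequality give, for every $h'\in H_1$,
$$V(x^++h')\le V(x)-\frac{\gamma_1}2D(x)+\langle\tilde x,h'\rangle+K\|h'\|^2 .$$
Take $h'=(\alpha'-\alpha)d+h$, and note that
$$|\langle\tilde x,d\rangle|\le\langle\tilde u,\tilde x\rangle+\langle\tilde\nu,\tilde t\rangle+\|\tilde\nu\|\,\|d\|\le KD(x).$$
It follows that there are $\gamma_2>0$ and a neighbourhood $O$ of $\alpha$ such that
$$V\big(x+\alpha'd(x)+h\big)\le V(x)-\gamma_2D(x)+\langle x-z,h\rangle+K\|h\|^2\tag{3.11}$$
for all $x,h\in H_1$ and $\alpha'\in O$.

**Step 4.** *We prove that, for some $\gamma_3>0$,*
$$\gamma_3\|x-z\|^2\le V(x)\le K\|x-z\|^2\qquad(x\in H_1).\tag{3.12}$$

By (3.1) and (3.10), $|V(x)|\le K\|x-z\|^2$. The lower bound needs an argument, since $V$ contains negative terms. Call $\alpha'$ *stable* if every orbit of $I+\alpha'd$ is bounded. We claim that a number $\alpha'\in O$ is stable if and only if the lower bound in (3.12) holds for some $\gamma_3>0$.

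If the lower bound holds, (3.11) with $h=0$ gives stability. Conversely, let $\alpha'$ be stable, and let $\xi_0=x,\xi_1,\dots$ be an orbit. Then $\{V(\xi_i)\}$ is bounded and nonincreasing, and (3.11) gives $D(\xi_i)\to0$. By (3.10), $\lim V(\xi_i)\ge0$. Hence $V(\xi_1)\ge0$, and so $V(x)\ge\gamma_2D(x)$. Using (3.10) again,
$$\tfrac12\|\tilde x\|^2\le(1+K/\gamma_2)V(x).$$
This proves the claim.

Consequently, either all elements of $O$ are stable or none is. Steps 1–3 apply to every $\alpha$ in the interval $J=(0,1]\cap(0,\theta)$. Stability is therefore locally constant on $J$, and it suffices to find one stable element of $J$.

For this purpose, temporarily let $\alpha\in J$ be so small that $u$ is $\frac\alpha2$-inverse strongly monotone. This is possible by Lemma 2.4(i). Then $\mathcal F(z,x)\ge\frac\alpha2\|\tilde u+d\|^2\ge0$, and
$$\langle\tilde\nu,\Delta u\rangle=-\tfrac12\Delta(\|\tilde u\|^2)+\tfrac12\|\Delta u\|^2-\tfrac1\alpha\langle\Delta x,\Delta u\rangle\le-\tfrac12\Delta(\|\tilde u\|^2).$$
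By (3.5) and (3.7), the function
$$V_0=\tfrac12\|\tilde x\|^2+(1-\alpha)\big(\tfrac12\|\tilde u\|^2-\Lambda_C\big)$$
does not increase along orbits. By (2.1) and monotonicity of $u$,
$$\Lambda_C\le\tfrac12\|\tilde x-\tilde u\|^2\le\tfrac12\|\tilde x\|^2+\tfrac12\|\tilde u\|^2 .$$
Thus $V_0\ge\frac\alpha2\|\tilde x\|^2$, and this small $\alpha$ is stable. Hence every element of $J$ is stable, which proves (3.12).

**Step 5.** *For every $\varepsilon>0$ there is $K_\varepsilon$ such that*
$$\langle x-x^*,f(y^*)-x^*\rangle\le\varepsilon\big(1+\|x-x^*\|^2\big)+K_\varepsilon\|d(x)\|^2\qquad(x\in H_1).\tag{3.13}$$

Otherwise, for each $i\in\mathbb N$ there is a point $\xi_i$ violating (3.13) with $K_\varepsilon=i$. The quadratic term forces $\{\xi_i\}$ to be bounded, and then $d(\xi_i)\to0$. By Lemma 2.4(ii), a subsequence converges weakly to some $\xi\in\Phi$. This point satisfies $\langle\xi-x^*,f(y^*)-x^*\rangle\ge\varepsilon$, contrary to $x^*=P_\Phi f(y^*)$. The analogous estimate holds for $y^*$ and $g(x^*)$.

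**Step 6.** *We prove strong convergence.*

Let $V_1$ and $V_2$ be the functions $V$ for $z=x^*$ and $z=y^*$, with $\alpha=\lim\alpha_n$. Put
$$X_n=\|x_n-x^*\|,\qquad Y_n=\|y_n-y^*\|,\qquad R_n=(1+X_n^2+Y_n^2)^{1/2}.$$
With $t_n=Tx_n$ and $d_n=d(x_n)$, the first line of (1.1) reads
$$x_{n+1}=x_n+\alpha_nd_n+\alpha_nh_n,\qquad h_n=P_C\big(t_n+\beta_n(f(y_n)-t_n)\big)-t_n .$$
We have $\|f(y_n)-t_n\|\le KR_n$. Since $t_n,x^*\in C$, nonexpansiveness of $P_C$ gives
$$\|h_n\|\le K\beta_nR_n,\qquad \|t_n-x^*+h_n\|\le\|t_n-x^*+\beta_n(f(y_n)-t_n)\|.$$
Square the second inequality and substitute $t_n=x_n+d_n$. This gives
$$\langle x_n-x^*,h_n\rangle\le\beta_n\langle x_n-x^*,f(y_n)-x_n\rangle+K\beta_nR_n\|d_n\|+K\beta_n^2R_n^2 .$$
For large $n$ we have $\alpha_n\in O$. Then (3.11) and Young's inequality yield
$$V_1(x_{n+1})\le V_1(x_n)-\frac{\gamma_2}2\|d_n\|^2+\alpha_n\beta_n\langle x_n-x^*,f(y_n)-x_n\rangle+K\beta_n^2R_n^2 .$$

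Fix $\varepsilon>0$. For large $n$, $K\beta_n\le\varepsilon\alpha_n$ and $K_\varepsilon\beta_n\le\gamma_2/2$. By (3.13),
$$V_1(x_{n+1})\le V_1(x_n)+\alpha_n\beta_n\big(a_fX_nY_n-X_n^2+2\varepsilon R_n^2\big).$$
In the same way,
$$V_2(y_{n+1})\le V_2(y_n)+\alpha_n\beta_n\big(a_gX_nY_n-Y_n^2+2\varepsilon R_n^2\big).$$
Let $W_n=a_gV_1(x_n)+a_fV_2(y_n)$. By (3.12), $W_n$ lies between two positive multiples of $X_n^2+Y_n^2$. Moreover,
$$2a_fa_gX_nY_n\le\sqrt{a_fa_g}\,\big(a_gX_n^2+a_fY_n^2\big),\qquad \sqrt{a_fa_g}<1.$$
Hence there are $\gamma_4,K>0$, independent of $\varepsilon$, such that for every sufficiently small $\varepsilon$ and all large $n$,
$$W_{n+1}-K\varepsilon\le(1-\gamma_4\alpha_n\beta_n)(W_n-K\varepsilon).$$
Since $\alpha_n\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$, we get $\limsup W_n\le K\varepsilon$. Letting $\varepsilon\to0$ gives $X_n\to0$ and $Y_n\to0$. ∎

**Remark 3.1.** Theorem 3.1 contains Theorem 1.1. If $p,q<2$ and $\ell<1$, then (1.3) holds and $\mu<2$. Also $\theta>1$, since this is equivalent to $(2-p)(2-\mu)>0$. Finally, the assumptions of Theorem 1.1 make $\{\alpha_n\}$ converge to a point of $(0,1]$.

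**Theorem 3.2.** *Fix positive numbers $\alpha_C,\alpha_Q,L,\lambda_C,\lambda_Q,a$.*

(i) *Suppose that $p\ell+q>4$. There are a problem in $\mathbb R^2$ with these constants and $\Phi=\{0\}$, constant maps $f,g$, and starting points for which the sequences (1.1) stay at a nonzero point, for every choice of $\{\alpha_n\}$ and $\{\beta_n\}$.*

(ii) *Suppose that $p\ell+q<4$, $q\ge2$ and $\theta<\alpha\le1$. There is a problem with these constants, $C=Q=\mathbb R^2$, $\Phi=\{0\}$ and $f=g=0$, for which $\|x_n\|\to\infty$ whenever $x_1\ne0$, $\alpha_n\to\alpha$ and $\beta_n\to0$.*

The two parts are proved in Examples 5.1 and 5.2.

## 4. Applications

### 4.1. The split variational inequality problem with one or several output sets

For $i=1,\dots,N$, let $A_i$ be a bounded linear operator from $H_1$ to a real Hilbert space $\mathcal H_i$. Let $Q_i\subset\mathcal H_i$ be nonempty, closed and convex, and let $U_i:\mathcal H_i\to\mathcal H_i$ be $\sigma_i$-inverse strongly monotone. Fix $\omega_i,\lambda_i>0$ and a positive number $L\ge\|\sum_i\omega_iA_i^*A_i\|$.

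**Corollary 4.1.** *Theorem 3.1 remains true with*
$$M=\sum_{i=1}^N\omega_iA_i^*\big(I-P_{Q_i}(I-\lambda_iU_i)\big)A_i,\qquad q=\max_i\frac{\lambda_i}{\sigma_i},$$
$$\Phi=\{x\in VI(C,A_C):A_ix\in VI(Q_i,U_i)\text{ for all }i\}.$$

*Proof.* Give $\mathbf H=\prod_i\mathcal H_i$ the inner product $L^{-1}\sum_i\omega_i\langle v_i,v_i'\rangle$. Put $\mathbf Q=\prod_iQ_i$, $Gx=(A_ix)_i$ and $Ev=(\lambda_iU_iv_i)_i$. Then (2.4) holds and $\Phi=\{x\in VI(C,A_C):Gx\in VI(\mathbf Q,E)\}$. The proof of Theorem 3.1 uses nothing else about the output spaces. ∎

The case $N=1$ is the problem of [6]. For the split feasibility problem, the zero operators are inverse strongly monotone with every constant. Letting $p,q\to0$, conditions (i) and (ii) reduce to $\alpha_n\to\alpha\in(0,1]$ and $\alpha aL<2$. This agrees with the bound for gradients in [14].

### 4.2. The iteration without viscosity

The same range applies to the relaxed form of the Censor–Gibali–Reich iteration.

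**Corollary 4.2.** *Let $\Phi\ne\emptyset$, and assume (i) and (ii) of Theorem 3.1. For every $x_1\in H_1$, the sequence $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ converges weakly to a point of $\Phi$, and $\sum\|x_n-Tx_n\|^2<\infty$.*

*Proof.* Fix $z\in\Phi$. By (3.11) with $h=0$ and (3.12), $V(x_n)$ converges and $\sum D(x_n)<\infty$. Hence $\sum\|x_n-Tx_n\|^2<\infty$, and $\|x_n-z\|$ converges by (3.10). Lemmas 2.4(ii) and 2.2 complete the proof. ∎

## 5. Examples

Identify $H_1=H_2=\mathbb R^2$ with $\mathbb C$, with $\langle\xi,\zeta\rangle=\operatorname{Re}(\xi\bar\zeta)$, and take $A=B=\sqrt L\,I$. For $c>0$ and $\sigma\in\mathbb R$, put
$$\chi_c(\sigma)=\frac{i\sigma}{1+i\sigma/c}=i\sigma+\frac{\sigma^2}c+O(\sigma^3).$$
Then $\operatorname{Re}\chi_c(\sigma)=|\chi_c(\sigma)|^2/c$. Hence multiplication by $\chi_p(\sigma)/\lambda_C$ is $\alpha_C$-inverse strongly monotone, and multiplication by $\chi_q(\sigma)/\lambda_Q$ is $\alpha_Q$-inverse strongly monotone.

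**Example 5.1** (proof of Theorem 3.2(i)). Let $p\ell+q>4$. For small $\varepsilon>0$, put $h=1+i\varepsilon$ and
$$C=\{\omega h:0\le\omega\le1\},\qquad Q=\mathbb R,$$
$$\lambda_CA_Cx=\chi_p(-p\ell\varepsilon/2)\,x,\qquad \lambda_QA_Qx=\chi_q(q\varepsilon/2)\,x .$$
The origin is a solution, and it is the only point of $C$ that $A$ maps into $Q$. So $\Phi=\{0\}$. At $x=h$,
$$m=aMh=\ell\Big(i\varepsilon-\frac q4\varepsilon^2\Big)+O(\varepsilon^3),$$
$$w=\lambda_CA_C(h-m)=-\frac{ip\ell}2\varepsilon+\Big(\frac{p\ell}2-\frac{p\ell^2}4\Big)\varepsilon^2+O(\varepsilon^3).$$
Therefore, for small $\varepsilon$,
$$\langle u(h),h\rangle=\frac\ell4(4-q-p\ell)\,\varepsilon^2+O(\varepsilon^3)<0 .$$
It follows that $Th=P_C(h-u(h))=h$. With $f=g\equiv h$ and $x_1=y_1=h$, we get $x_n=y_n=h\notin\Phi$ for all $n$.

**Example 5.2** (proof of Theorem 3.2(ii)). Assume (1.3), $q\ge2$ and $\theta<\alpha\le1$. Then $\mu=\ell q$, and $\Sigma=p+\mu-p\mu$ is positive by (2.7). Put $\sigma_1=p(2-\mu)$ and $\sigma_2=\mu(2-p)$. Direct expansion gives
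$$\sigma_1+\sigma_2=2\Sigma,\qquad \frac{\sigma_1^2}p+\frac{\sigma_2^2}\mu+\sigma_1\sigma_2=\Sigma(4-p\mu)=2\theta\Sigma^2 .$$
Take $C=Q=\mathbb C$ and
$$\lambda_CA_Cx=\chi_p(\sigma_1\varepsilon)\,x,\qquad \lambda_QA_Qx=\chi_q(\sigma_2\varepsilon/\ell)\,x .$$
At least one of these operators is nonzero, so $\Phi=\{0\}$. The mapping $T$ is multiplication by
$$\zeta=\big(1-\chi_p(\sigma_1\varepsilon)\big)\big(1-\chi_\mu(\sigma_2\varepsilon)\big)=1-2i\Sigma\varepsilon-2\theta\Sigma^2\varepsilon^2+O(\varepsilon^3).$$
For small $\varepsilon>0$ we have $\operatorname{Re}\zeta>0$ and
$$|1-\alpha+\alpha\zeta|^2=1+4\alpha(\alpha-\theta)\Sigma^2\varepsilon^2+O(\varepsilon^3)>1 .$$
With $f=g=0$, the iteration is
$$x_{n+1}=\big(1-\alpha_n+\alpha_n(1-\beta_n)\zeta\big)x_n .$$
The factors have positive real part and converge to $1-\alpha+\alpha\zeta$. Hence $|x_n|\to\infty$ when $x_1\ne0$.

**Example 5.3.** Let $(p,q,\ell)=(\frac12,3,1)$. Neither Theorem 1.1 nor (1.2) covers these step sizes. Here $p\ell+q=\frac72$ and $\theta=\frac58$. Under the other assumptions of Theorem 3.1, every constant relaxation below $\frac58$ gives strong convergence. Every constant relaxation in $(\frac58,1]$ fails on some problem in the plane. For $(p,q,\ell)=(8,3,\frac1{10})$, the corresponding threshold is $\frac8{59}$.

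More generally, fix $p>0$ and $q\in(2,4)$, and let $\ell$ increase to $(4-q)/p$. The numerator of $\theta$ tends to $(q-2)^2>0$. So the interval of admissible relaxations keeps a length bounded away from zero as the boundary of (1.3) is approached, although by Example 5.1 it is empty beyond that boundary.
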